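# Mean Allocative and Cost Efficiency: Optimal Rates of Estimation and Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference about mean allocative efficiency is usually based on bias-corrected data envelopment analysis (DEA) estimators. With $d$ inputs and outputs in total, the available central limit theorems (CLTs) have rate $\sqrt n$ if $d\le4$ and rate $n^{2/(d+1)}$ otherwise. This paper finds the best possible rate, up to logarithmic factors, in every dimension with at least two inputs. The frontier has three derivatives, and the density is Lipschitz and positive near it, which is no more smoothness than the DEA theory uses. We also assume that the support has a regular boundary, that outputs and prices have a bounded joint density, and that cost has a non-degenerate minimum within the support. In this model, mean allocative efficiency and mean cost efficiency both have minimax exponent
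$$\min\left\{\frac12,\ \frac{27(d+3)}{(d+2)(5d+16)}\right\}.$$
For $d\le8$, our estimators obey the same CLT as the sample mean of the true efficiencies. For $d\ge9$, no estimator is uniformly $\sqrt n$-consistent, but the optimal exponent is more than 2.4 times the DEA exponent.

**Keywords:** allocative efficiency, cost efficiency, central limit theorem, minimax rate, frontier estimation.

## 1 Introduction

Farrell (1957) split the cost efficiency of a firm into a technical part and an allocative part. The first measures how far the firm is from the frontier, and the second measures how well its input mix suits the prices it faces. Applied studies commonly summarize these measures by their means. Inference about such means is hard because the bias of an estimated frontier does not average out across firms.

Kneip et al. (2015) addressed this problem for technical efficiency, and Simar and Wilson (2020, Theorems 3.1–3.2) extended their approach to allocative efficiency. Let there be $p$ inputs and $q$ outputs, and put $d=p+q$. The CLT of Simar and Wilson for jackknifed DEA estimators has rate $\sqrt n$ when $d\le4$. In higher dimensions it uses a subsample mean and has rate $n^{2/(d+1)}$. Later work improves the finite-sample accuracy of CLTs of this type without changing their rates (Simar and Zelenyuk, 2020; Nguyen et al., 2022; Simar et al., 2023, 2024). Local polynomial frontier estimators (Hall et al., 1998; Jirak et al., 2014; Selk et al., 2022) can exploit the three derivatives assumed in the DEA theory. Plugging them in gives the exponent $3/(d+2)$, which is still below $1/2$ when $d>4$.

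This paper determines the optimal exponent for mean allocative efficiency and mean cost efficiency when $p\ge2$. It equals $1/2$ for $d\le8$, where we obtain a CLT with the same variance as if the frontier were known. For $d\ge9$ it equals $27(d+3)/((d+2)(5d+16))$, and our upper and lower bounds differ by a power of $\log n$. To our knowledge, both bounds are new. We use no more derivatives of the frontier or the density than the DEA theory does, and we do not require convexity. We do add three conditions: a regular support, a bounded density for outputs and prices, and a non-degenerate cost minimum within the support. In particular, the case in which all firms face the same prices is not covered.

Several ingredients come from earlier work. Reiß and Selk (2017) and Reiß and Wahl (2019) estimate integrals of a univariate boundary, with known intensity, by counting the points beyond an inner estimate of it. Our truncated products are the construction of Smolyak (1963), and we use them as Robins et al. (2008) use hyperbolic truncation of higher-order influence functions. Lower bounds based on correlated random perturbations of two unknown functions appear in Robins et al. (2009). Aronow and Lopatto (2026) study a related effect of a rough design density on variance estimation. The new difficulties here are that minimum cost is a nonlinear, nonlocal function of the frontier, and that the frontier, the density near it and the price distribution are all unknown. The exponent for $d\ge9$ comes from an interaction of all three.

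Section 2 sets out the model. Section 3 constructs the estimators and states the results, Section 4 compares rates, and Section 5 concludes. Appendix A contains the proofs.

## 2 The Statistical Model

Let $\Psi\subset\mathbb R_+^{p+q}$ be the production set, where $p\ge2$ and $q\ge1$. Put $d=p+q$ and $m=d-1$. We observe $n$ independent copies $(X_i,Y_i,W_i)$ of a triple $(X,Y,W)$ of inputs, outputs and input prices, with law $P$.

Write an input vector as $x=r\bar u$, where $r=x_1+\dots+x_p$. Let $u$ consist of the first $p-1$ coordinates of $\bar u$, and put $z=(u,y)\in\mathbb R^m$. The corresponding random variables are $R$, $U$ and $Z$. Define the affine function $\ell_w(u)=w'\bar u$. The frontier and the minimum cost are
$$g(z)=\inf\{r\mid (r\bar u,y)\in\Psi\},\qquad c(y,w)=\inf_u\, g(u,y)\,\ell_w(u). \tag{2.1}$$
Technical efficiency is $g(z)/r$. Cost efficiency and input allocative efficiency are
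$$\mathcal C(x,y,w)=\frac{c(y,w)}{w'x},\qquad \mathcal A(x,y,w)=\frac{c(y,w)}{g(z)\,\ell_w(u)}. \tag{2.2}$$
We write $\mathcal E$ for either $\mathcal C$ or $\mathcal A$. Let $\mathcal E_i=\mathcal E(X_i,Y_i,W_i)$, with mean $\mu$ and variance $\sigma^2$.

The assumptions involve a constant $M>1$, which the estimators do not use.

**Assumption 2.1.** *The support $\mathcal Z\subset[0,M]^m$ of $Z$ is a union of closed balls of radius $1/M$, and its complement is a union of open balls of radius $1/M$. The open $1/M$-neighborhood $\mathcal Z^+$ of $\mathcal Z$ lies in $\{\bar u>0,\ y>0\}$.*

**Assumption 2.2.** *On $\mathcal Z^+$, $g$ is three times continuously differentiable, $g\ge1/M$, and its partial derivatives of orders $0$ to $3$ are bounded by $M$.*

**Assumption 2.3.** *Almost surely $g(Z)\le R\le M$, and $(Z,R)$ has a density $f\le M$. On the set $\{z\in\mathcal Z,\ 0\le r-g(z)\le1/M\}$, $f$ is at least $1/M$ and is Lipschitz with constant $M$.*

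Assumptions 2.2 and 2.3 are quantitative counterparts of the usual DEA conditions of a $C^3$ frontier and a $C^1$ density that is positive there. The ball conditions in Assumption 2.1 hold for large $M$ if $\mathcal Z$ has a $C^2$ boundary. The set $\mathcal Z$ is unknown.

**Assumption 2.4.** *$W\in[1/M,M]^p$, and $(Y,W)$ has a density bounded by $M$.*

**Assumption 2.5.** *For $P$-almost every $(y,w)$, the infimum defining $c(y,w)$ is attained at a point $u^*$ with $z^*=(u^*,y)\in\mathcal Z$, and*
$$g(u,y)\,\ell_w(u)\ge c(y,w)+\|u-u^*\|^2/M\quad\text{whenever }(u,y)\in\mathcal Z^+.$$

The price density need not be continuous, and prices may depend on $(X,Y)$. Assumption 2.5 says that the isoquant is curved at the optimum and that the optimal mix is among those firms use. Some condition of the latter kind is needed, because the data carry no information about $g$ away from $\mathcal Z$.

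Let $\mathcal M=\mathcal M(p,q,M)$ be the class of pairs $(\Psi,P)$ satisfying Assumptions 2.1–2.5. This model and that of Simar and Wilson (2020) are not nested. They impose convexity and a product form for the joint support, but not the ball conditions, the bound on the price density or Assumption 2.5.

Constants in $O(\cdot)$ depend only on $(p,q,M)$. We write $a\lesssim a'$ if $|a|\le C(\log n)^Ca'$ for all $n\ge C$, where $C=C(p,q,M)$.

## 3 Estimation and Inference

Define
$$h=\Big(\frac{\log^2n}{n}\Big)^{1/(m+3)},\qquad b=h^{1+\lambda_0},\qquad
\lambda_0=\begin{cases}m/10,&m\le6,\\[2pt] \dfrac{4m+15}{5m+21},&m\ge7.\end{cases} \tag{3.1}$$
Then $\lambda_0<4/5$ and $b^3\lesssim n^{-\gamma_d}$, where
$$\gamma_d=\frac{3(1+\lambda_0)}{m+3}=\begin{cases}\dfrac{3(d+9)}{10(d+2)},&d\le7,\\[8pt] \dfrac{27(d+3)}{(d+2)(5d+16)},&d\ge8.\end{cases} \tag{3.2}$$
Note that $\gamma_d>1/2$ for $d\le8$ and $\gamma_d<1/2$ for $d\ge9$.

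Divide the observations into twelve folds according to $i$ modulo 12. Folds 1 and 2 provide preliminary estimates. Folds 3–11, taken as three groups of three, provide corrections. The resulting scores are evaluated at the firms in fold 12. The roles of the folds are then rotated, so that every firm receives one score. Ties are broken lexicographically, and a score is set to zero if some step in its construction is undefined.

### 3.1 Preliminary Estimators

Let $\widehat{\mathcal Z}$ be the complement of the union of all open balls of radius $1/\log n$ that contain no $Z_i$ from fold 1 (cf. Rodríguez-Casal, 2007). For $s\le h$, let $B_s(z)$ be the closed ball of radius $s$ inside $\widehat{\mathcal Z}$ whose center is nearest to $z$. Let $\widehat{\mathcal Z}_0$ be the union of all closed balls of radius $h^2$ inside $\widehat{\mathcal Z}$.

For $k\in\mathbb Z^m$, let $P_k$ maximize $\int_{B_h(hk)}P_k$ among polynomials of degree at most two, subject to $P_k(Z_i)\le R_i$ for all $Z_i\in B_h(hk)$ in fold 1. Fix a smooth $\varphi$, supported in $[-1,1]^m$, with $\sum_k\varphi(\cdot-k)=1$. Put
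$$\widehat g(z)=\sum_k\varphi(z/h-k)P_k(z)+h^3\log n,\qquad \Delta=\widehat g-g. \tag{3.3}$$
The term $h^3\log n$ moves the estimate into the support, so that observations in other folds can fall between $g$ and $\widehat g$.

Let $f_0(z)=f(z,g(z))$. With $\mathbb P$ denoting the average over a given fold, define
$$\widehat f_v(z)=\frac{\mathbb P\,1\{Z\in B_v(z),\ 0\le R-\widehat g(Z)\le v\}}{v\,|B_v(z)|}. \tag{3.4}$$
Let $\bar f$ be $\widehat f_h$ computed from fold 2.

**Lemma 3.1.** *Under Assumptions 2.1–2.3, there is an event $\Omega_n$ of probability $1-O(1/n)$, determined by folds 1 and 2, on which the following hold for large $n$.*

*(i) $\widehat{\mathcal Z}\subset\mathcal Z$, and each point of $\mathcal Z$ is within $h^2$ of $\widehat{\mathcal Z}$. The ball $B_s(z)$ is within $O(s)$ of $z$ if $h^2\le s\le h$ and $\operatorname{dist}(z,\mathcal Z)=O(s)$. The same is true if $s\le h$ and $z\in\widehat{\mathcal Z}_0$.*

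*(ii) Within $O(h)$ of $\mathcal Z$, we have $0\le\Delta\lesssim h^3$, and $\partial^\alpha\Delta=O(h^{3-|\alpha|})$ for $1\le|\alpha|\le3$.*

*(iii) $\bar f-f_0=O(h)$ on $\widehat{\mathcal Z}$.*

In Sections 3.2–3.3, expectations are conditional on folds 1 and 2, and $\Omega_n$ is assumed to hold.

### 3.2 Estimating the Error in the Frontier

We need to estimate products $F_1\cdots F_k$ of at most three unknown numbers. Suppose that $F_i\lesssim a_i$, where $a_i\le1$ is a known *nominal size*. Suppose also that for $a\le a_i$ we have an estimator $\widehat F_i(a)$ with bias $\lesssim a$, and that different factors use disjoint folds. Put $D_0\widehat F_i=\widehat F_i(a_i)$ and $D_j\widehat F_i=\widehat F_i(2^{-j}a_i)-\widehat F_i(2^{1-j}a_i)$ for $j\ge1$. The *truncated product* with accuracy $\delta$ is
$$\langle F_1\cdots F_k\rangle_\delta=\sum_{j_1,\dots,j_k\ge0:\ \prod_i2^{-j_i}a_i\ge\delta}\ \prod_{i=1}^kD_{j_i}\widehat F_i. \tag{3.5}$$
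An empty sum is zero. The truncation prevents the most variable estimates of different factors from being multiplied together.

For $|\alpha|\le2$, let $K_s^\alpha(z,\cdot)$ vanish outside $B_s(z)$ and agree on $B_s(z)$ with the polynomial of degree at most two for which
$$\int K_s^\alpha(z,z')Q(z')\,dz'=\partial^\alpha Q(z)$$
for all polynomials $Q$ of degree at most two. When $B_s(z)$ is within $O(s)$ of $z$, rescaling shows that $K_s^\alpha=O(s^{-m-|\alpha|})$.

Put $\rho=\Delta f_0$ and $e=1-f_0/\bar f$, with nominal sizes $h^3$ and $h$. Their estimators at $z$ are
$$\widehat\rho(a)=\mathbb P\big[K_s^0(z,Z)\,1\{R<\widehat g(Z)\}\big]\ \text{ with }s=\min(a^{1/3},a/h^3),\qquad \widehat e(v)=1-\frac{\widehat f_v(z)}{\bar f(z)}. \tag{3.6}$$
Since $\rho(1+e+e^2)/\bar f=\Delta(1-e^3)$, we define, for $b\le t\le h$,
$$\widehat\Delta^\alpha_t(z)=\int K_t^\alpha(z,z')\,\frac{\big(\langle\rho\rangle_{t^3}+\langle\rho\,e\rangle_{t^3}+\langle\rho\,e\,e\rangle_{t^3}\big)(z')}{\bar f(z')}\,dz'. \tag{3.7}$$
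This uses one group of three folds. The three groups therefore give three independent versions.

Write $o=(x,y,w)$. For a centered random function $T(o)$, define
$$V(T)=\sup_oE\,T(o)^2,\qquad I(T)=\sup_o\int\big|E\,T(o)T(o')\big|\,P(do'),$$
where the suprema are over a set of $P$-probability one. Also put
$$\kappa_1(\lambda)=\max\Big\{m\lambda,\ \frac{m(5\lambda-1)}3+\lambda-2\Big\},\qquad \kappa_2(\lambda)=\max\Big\{0,\ \frac{m(3\lambda-1)}4-1\Big\}.$$

**Lemma 3.2.** *Let Assumptions 2.1–2.3 hold. Let $\zeta(o)$ lie within $O(h^2)$ of $\mathcal Z$, and suppose that $P(\zeta\in B)=O(s^m)$ for every ball $B$ of radius $s\ge h^2$. If $t=h^{1+\lambda}$ with $0\le\lambda\le\lambda_0$, then*
$$E\widehat\Delta_t^\alpha(\zeta(o))-\partial^\alpha\Delta(\zeta(o))\lesssim t^{3-|\alpha|}. \tag{3.8}$$
*Moreover, $\widehat\Delta_t^\alpha(\zeta(o))$ minus its mean is a sum of $\lesssim1$ centered functions $T$, computed from the same group of folds, each satisfying*
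$$V(T)\lesssim t^{-2|\alpha|}h^{6-\kappa_1(\lambda)},\qquad I(T)\lesssim t^{-2|\alpha|}h^{m+6-\kappa_2(\lambda)}. \tag{3.9}$$

### 3.3 Cost Efficiency

Given $(y,w)$, minimize $\widehat g(u,y)\ell_w(u)$ subject to $\operatorname{dist}((u,y),\widehat{\mathcal Z})\le h$. Let $\widehat u$ be the minimizer, $\widetilde c$ the minimum and $H$ the Hessian in $u$ at $\widehat u$. Put $\widehat z=(\widehat u,y)$. Let $\Gamma_0$, $\Gamma_1$ and $\Gamma_2$ be the value, gradient and Hessian at $\widehat u$ of the unknown function $\Gamma(u)=\Delta(u,y)\ell_w(u)$.

**Lemma 3.3.** *Under Assumptions 2.1–2.5, both $\zeta=z$ and $\zeta=\widehat z$ satisfy the conditions of Lemma 3.2. In addition,*
$$c=\widetilde c-\Gamma_0-\tfrac12\Gamma_1'H^{-1}\Gamma_1-\tfrac12\Gamma_1'H^{-1}\Gamma_2H^{-1}\Gamma_1+O(h^6), \tag{3.10}$$
*where $H^{-1}=O(1)$ and $\Gamma_k\lesssim h^{3-k}$.*

Each entry of $\Gamma_k$ is a linear combination, with known bounded coefficients, of the $\partial^\alpha\Delta(\widehat z)$ with $|\alpha|\le k$. Replacing these by $\widehat\Delta_t^\alpha(\widehat z)$ gives an estimator $\widehat\Gamma_{k,t}$ with bias $\lesssim t^{3-k}$. In (3.5), give $\Gamma_k$ the nominal size $h^{3-k}$, and let $\widehat\Gamma_k(a)$ be $\widehat\Gamma_{k,t}$ with $t^{3-k}=a$. Define
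$$\widehat c=\widetilde c-\widehat\Gamma_{0,b}-\tfrac12\big\langle\Gamma_1'H^{-1}\Gamma_1\big\rangle_{b^3}-\tfrac12\big\langle\Gamma_1'H^{-1}\Gamma_2H^{-1}\Gamma_1\big\rangle_{b^3}. \tag{3.11}$$
Here (3.5) is applied to each product of entries of the $\Gamma_k$, with a different group of folds for each factor. The preliminary and corrected cost efficiency scores are $\widetilde{\mathcal C}=\widetilde c/(w'x)$ and $\widehat{\mathcal C}=\widehat c/(w'x)$.

Our rates for cost efficiency depend on $p$. This differs from Simar and Wilson (2020, Section 3.3), who state the rate $n^{2/(q+2)}$ for DEA by treating cost as a single input. That step requires the density of $(w'X,Y)$ to be positive on the cost frontier, which fails for curved isoquants.

To see the effect, let $\Psi$ be convex with positive curvature at the cost-minimizing point, and let the density be bounded. An observation falls within $\epsilon$ of the supporting hyperplane at that point with probability $O(\epsilon^{(d+1)/2})$. The DEA estimate of $\Psi$ comes no closer to this hyperplane than the nearest observation does. Hence the error in the DEA estimate of $c(y,w)$ is at least of order $n^{-2/(d+1)}$ in probability.

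### 3.4 Input Allocative Efficiency

For allocative efficiency, the denominator in (2.2) also needs a correction. The preliminary and corrected scores are
$$\widetilde{\mathcal A}=\frac{\widetilde c}{\widehat g(z)\ell_w(u)},\qquad \widehat{\mathcal A}=\frac1{\ell_w(u)}\left(\frac{\widehat c}{\widehat g(z)}+\frac{\widetilde c\,\widehat\Delta_b^0(z)}{\widehat g(z)^2}\right). \tag{3.12}$$

For either measure, let $\widetilde{\mathcal E}_i$ and $\widehat{\mathcal E}_i$ be the scores of firm $i$. Put $\widehat\mu=n^{-1}\sum_i\widehat{\mathcal E}_i$, and let $\widehat\sigma^2$ be the sample variance of the $\widetilde{\mathcal E}_i$. The corrected scores can be very noisy and are meant only to be averaged.

**Theorem 3.1.** *Let $p\ge2$, $q\ge1$ and $\mathcal E\in\{\mathcal C,\mathcal A\}$. There is a constant $C=C(p,q,M)$ such that*
$$\sup_{\mathcal M}\ \Pr\left(\Big|\widehat\mu-\frac1n\sum_{i=1}^n\mathcal E_i\Big|>n^{-\gamma_d}(\log n)^C\right)\longrightarrow0. \tag{3.13}$$
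*Thus, uniformly over $\mathcal M$, the error $\widehat\mu-\mu$ is $O_p(n^{-1/2})$ if $d\le8$ and $O_p(n^{-\gamma_d}(\log n)^C)$ if $d\ge9$.*

For a normal limit when $d\ge9$, we adapt the subsample device of Kneip et al. (2015). For $k\le n$, put
$$\widehat\mu_k=\widehat\mu+\frac1k\sum_{i=1}^k\widetilde{\mathcal E}_i-\frac1n\sum_{i=1}^n\widetilde{\mathcal E}_i.$$

**Theorem 3.2.** *Let $p\ge2$, let Assumptions 2.1–2.5 hold, and suppose that $\sigma>0$. Then $\widehat\sigma\to\sigma$ in probability. If $d\le8$,*
$$\sqrt n\,(\widehat\mu-\mu)/\widehat\sigma\xrightarrow{\mathcal L}N(0,1). \tag{3.14}$$
*If $d\ge9$, then for every $\gamma\in(0,\gamma_d)$ and $k=\lfloor n^{2\gamma}\rfloor$,*
$$n^\gamma(\widehat\mu_k-\mu)/\widehat\sigma\xrightarrow{\mathcal L}N(0,1). \tag{3.15}$$
*Both limits are uniform over any subset of $\mathcal M$ on which $\sigma$ is bounded away from zero.*

For $d\le8$, the interval $\widehat\mu\pm1.96\,\widehat\sigma/\sqrt n$ therefore has asymptotic coverage of 95 percent. To first order, it is the interval one would compute from the true efficiencies.

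### 3.5 Optimality of the Rates

**Theorem 3.3.** *Let $p\ge2$, $q\ge1$ and $\mathcal E\in\{\mathcal C,\mathcal A\}$. There are $M_0$ and $c_0>0$, depending only on $(p,q)$, such that the following holds for $M\ge M_0$. If $d\ge9$,*
$$\liminf_{n\to\infty}\ \inf_{\check\mu}\ \sup_{\mathcal M}\ \Pr\Big(|\check\mu-\mu|\ge c_0\,n^{-\gamma_d}(\log n)^{-6}\Big)\ge\frac12, \tag{3.16}$$
*where the infimum is over all estimators. For every $d$, the left-hand side is positive if the threshold is replaced by $c_0n^{-1/2}$. Both statements remain true if $\Psi$ is required to be convex, with strongly disposable inputs and outputs.*

The proof perturbs the frontier at three scales. Oscillations at the finest scale $b$ are either aligned with or opposed to oscillations in the price density, which moves $\mu$ by about $b^3$. They are concealed by the interaction between a perturbation of $f$ and a second perturbation of the frontier, at scale $b^{2/3}$. A third perturbation, at scale $h$, makes the second harder to detect.

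## 4 Illustration

Table 1 compares exponents for mean allocative efficiency, ignoring logarithms. The middle row is the exponent guaranteed for the average of the preliminary scores $\widetilde{\mathcal A}_i$.

**Table 1: Exponents of the Rate of Convergence**

| $d=p+q$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 12 | 20 |
|---|---|---|---|---|---|---|---|---|---|
| DEA (Simar and Wilson, 2020) | .500 | .333 | .286 | .250 | .222 | .200 | .182 | .154 | .095 |
| Local polynomial plug-in | .500 | .429 | .375 | .333 | .300 | .273 | .250 | .214 | .136 |
| Theorems 3.1 and 3.3 | .500 | .500 | .500 | .500 | .500 | .483 | .443 | .381 | .243 |

Simar and Wilson (2020) apply their method to the banking model of Aly et al. (1990), which has three inputs and five outputs. This is the largest dimension in which uniform $\sqrt n$ inference over $\mathcal M$ is possible, and the DEA rate there is $n^{2/9}$. Beyond it, the ratio of the optimal exponent to the DEA exponent increases from about 2.41 toward 2.7. These comparisons are asymptotic, and we make no claim about performance in samples of a few hundred firms.

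## 5 Conclusions

Under Assumptions 2.1–2.5, the minimax rates for mean allocative efficiency and mean cost efficiency are now known up to logarithms in every dimension. Inference at rate $\sqrt n$ is possible, uniformly over the model, exactly when there are at most eight inputs and outputs in total. The exact logarithmic factor for $d\ge9$, the case of common prices and the tuning of the estimators for moderate samples are left open.

## A Technical Details

### A.1 Proof of Lemma 3.1

We use the relative deviation inequality of Vapnik and Chervonenkis (see Boucheron et al., 2005, Theorem 5.1). For a class of sets $A$ of bounded VC dimension, it implies that, with probability $1-O(1/n)$ and simultaneously for all $A$,
$$|\mathbb P(A)-P(A)|=O\Big(\sqrt{P(A)\log n/n}+\log n/n\Big). \tag{A.1}$$
Let $\Omega_n$ be the event that (A.1) holds for the following three classes, where $B$ and $B'$ range over all balls:

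- $\{Z\in B\cap B'\}$ in fold 1;
- $\{Z\in B,\ R\le g(Z)+h^3\}$ in fold 1;
- $\{Z\in B,\ 0\le R-\widehat g(Z)\le h\}$ in fold 2, given fold 1.

*(i)* For large $n$, each point outside $\mathcal Z$ lies in an open ball of radius $1/\log n$ that misses $\mathcal Z$. Hence $\widehat{\mathcal Z}\subset\mathcal Z$.

Let $B\subset\mathcal Z$ be a ball of radius $1/M$, and let $B^-$ be the concentric ball of radius $1/M-h^2$. A ball of radius $1/\log n$ that meets $B^-$ intersects $B$ in a set whose volume is at least a constant times $h^2(h^2/\log n)^{(m-1)/2}$. This is of larger order than $\log n/n$, and the density of $Z$ is at least $M^{-2}$ on $\mathcal Z$. By (A.1), the intersection contains an observation. Thus $B^-\subset\widehat{\mathcal Z}$.

Since the balls $B$ cover $\mathcal Z$, this proves the distance claim and the claims about $B_s(z)$ for $s\ge h^2$. If $s<h^2$, every point of a ball of radius $h^2$ belongs to a sub-ball of radius $s$, which gives the remaining case.

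*(ii)* Let $hk$ be within $O(h)$ of $\mathcal Z$, put $B=B_h(hk)$, and let $P^*$ be the quadratic Taylor polynomial of $g$ at the center of $B$. For a suitable $C$, the polynomial $P^*-Ch^3$ is feasible. Consider any feasible $P^*+Q$ whose integral is at least as large. The average of $Q$ over $B$ then satisfies $\operatorname{ave}Q\ge-Ch^3$.

Fix a small $\epsilon>0$. Since $nh^{m+3}=\log^2n$, (A.1) shows that each sub-ball of $B$ of radius $\epsilon h$ contains a $Z_i$ with $R_i\le g(Z_i)+h^3$. At such a point, $Q(Z_i)\le Ch^3$. Let $\|Q\|$ be the supremum of $|Q|$ on $B$. Equivalence of norms on quadratic polynomials gives $\sup_BQ\le Ch^3+C\epsilon\|Q\|$, and also
$$\|Q\|\le C\operatorname{ave}|Q|\le C\big(2\sup_BQ_+-\operatorname{ave}Q\big)\le C'h^3+C'\epsilon\|Q\|.$$
For small $\epsilon$, this yields $\|Q\|=O(h^3)$. Hence $P_k$ exists, and $\partial^\alpha(P_k-g)=O(h^{3-|\alpha|})$ within $O(h)$ of $hk$, for $|\alpha|\le3$. Now apply the Leibniz rule to $\Delta=\sum_k\varphi(\cdot/h-k)(P_k-g)+h^3\log n$.

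*(iii)* By (i), (ii) and Assumption 2.3, the mean of $\bar f(z)$ given fold 1 is $f_0(z)+O(h)$. By (A.1), the deviation from this mean is $O\big((\log n/(nh^{m+1}))^{1/2}\big)=O(h)$. ■

### A.2 Proof of Lemma 3.2

We first record the bias of a truncated product.

**Lemma A.1.** *Let $\delta\ge h^6$. Suppose that $F_i\lesssim a_i$, and that $E\widehat F_i(a)-F_i\lesssim a$ for every $a$ occurring in (3.5). Then*
$$E\langle F_1\cdots F_k\rangle_\delta-F_1\cdots F_k\lesssim\delta.$$
*Also, (3.5) is a signed sum of $\lesssim1$ products $\prod_i\widehat F_i(a_i')$ with $a_i'\le a_i$ and $\prod_ia_i'\ge\delta$.*

*Proof.* Put $F_{ij}=E\widehat F_i(2^{-j}a_i)$ if level $j$ occurs, and $F_{ij}=F_i$ for all other $j\ge0$. Put $F_{i,-1}=0$. The increments $F_{ij}-F_{i,j-1}$ are $\lesssim2^{-j}a_i$ and sum to $F_i$. By independence, the bias is minus the sum of the products of increments omitted from (3.5). With $a=\prod_ia_i$, it is therefore
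$$\lesssim\sum_{l\ge0:\ 2^{-l}a<\delta}(l+1)^2\,2^{-l}a\lesssim\delta.$$
The last claim follows by expanding the differences in the $O(\log^3n)$ terms of (3.5). ■

*Bias.* The integral in (3.7) is over a subset of $\widehat{\mathcal Z}_0$, where Lemma 3.1(i) applies at all scales. For $z\in\widehat{\mathcal Z}_0$ and $z'\in B_s(z)$,
$$\int_{g(z')}^{\widehat g(z')}f(z',r)\,dr-\Delta(z')f_0(z)\lesssim h^3(s+h^3).$$
The kernel reproduces quadratics, and $\Delta$ has bounded third derivatives. Hence
$$E\widehat\rho(a)-\rho\lesssim s^3+h^3s+h^6,\qquad E\widehat e(v)-e\lesssim v+h^3.$$
The accuracies occurring in (3.7) satisfy $a\ge b^3\ge h^6$ and $v\ge b^3/h^3\ge h^3$, so these biases are $\lesssim a$ and $\lesssim v$. By Lemma A.1 and $\Delta e^3\lesssim h^6$, the fraction in (3.7) estimates $\Delta(z')$ with bias $\lesssim t^3$. Integrating against $K_t^\alpha$ gives (3.8).

*Covariances.* Put $\omega_r(z,z')=1\{\|z-z'\|\le Cr\}+r^m$. The summands of $\widehat\rho(a)$ have second moment $\lesssim h^3s^{-m}$ and mean $\lesssim h^3$. Those of $\widehat f_v$ have second moment $O(v^{-m-1})$ and mean $O(1)$. They vanish unless $Z$ is within $O(s)$, respectively $O(v)$, of $z$. Write $s=h^{1+\beta_0}$, and write $v=h^{1+\beta_i}$ for the $i$th factor $e$. Since $1/n\le h^{m+3}$, the covariance functions of $\widehat\rho(a)$ and $\widehat e(v)$ are
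$$\lesssim h^{6-m\beta_0}\,\omega_s\qquad\text{and}\qquad\lesssim h^{2-(m+1)\beta_i}\,\omega_v. \tag{A.2}$$

Expand the fraction in (3.7) into products as in Lemma A.1, and write each factor as its mean plus its centered part. This gives the overall mean and $\lesssim1$ centered terms. The covariance function of a centered term is the product of the covariance functions of its centered factors, multiplied by the means of the other factors at $z$ and at $z'$.

A factor replaced by its mean contributes $\lesssim h^6$ if it is $\rho$, and $\lesssim h^2$ if it is $e$. For such a factor we reset the accuracy to its nominal size, so that $\beta_i=0$. The product of the accuracies remains at least $t^3$. The covariance function of the term is then $\lesssim h^{6-\theta}\omega_r$, where
$$\theta=m\beta_0+\sum_{i\ge1}\big((m+1)\beta_i-2\big),\qquad r=h^{1+\beta^*},\qquad\beta^*=\max_i\beta_i.$$

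Integrating against $K_t^\alpha$ in both arguments turns $\omega_r$ into at most a constant times
$$t^{-2|\alpha|}\Big[\min\{1,(r/t)^m\}\,1\{\|z-z'\|\le C\max(r,t)\}+r^m\Big].$$
We apply the condition on $\zeta$ at radius $C\max(r,t)\ge h^2$. The resulting centered function $T$ satisfies (3.9) with $\kappa_1$ and $\kappa_2$ replaced by
$$\theta_1=\theta-m(\beta^*-\lambda)_+,\qquad\theta_2=\theta-m\beta^*.$$
It remains to show that $\theta_1\le\kappa_1(\lambda)$ and $\theta_2\le\kappa_2(\lambda)$.

If there is no factor $e$, then $\theta_1=m\min(\beta_0,\lambda)\le m\lambda$ and $\theta_2=0$.

If there is at least one factor $e$, then $h^4\ge t^3$. This forces $\lambda\ge1/3$, and hence $m\ge4$. It also gives $a\ge t^3/h\ge h^{9/2}$, so that $s=a^{1/3}$.

With exactly one factor $e$, we have $3\beta_0+\beta_1\le3\lambda-1$, and so $\beta_0<\lambda$. Therefore
$$\theta_1\le\frac{m(3\lambda-1-\beta_1)}3+m\min(\beta_1,\lambda)+\beta_1-2\le\frac{m(5\lambda-1)}3+\lambda-2,$$
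because the middle expression is largest at $\beta_1=\lambda$. Also, since $m\ge3$,
$$\theta_2=m\min(\beta_0,\beta_1)+\beta_1-2\le\frac{m+1}4(3\beta_0+\beta_1)-2\le\frac{m(3\lambda-1)}4-1.$$

With two factors $e$, we have $3\beta_0+\beta_1+\beta_2\le3\lambda-2$. Since $\lambda<1$,
$$\theta_1\le(m+1)(3\lambda-2)-4\le m\lambda,$$
and
$$\theta_2\le m\big(\beta_0+\min(\beta_1,\beta_2)\big)-3\le\frac{m(3\lambda-2)}2-3\le\kappa_2(\lambda).\qquad■$$

### A.3 Proof of Lemma 3.3

Put $\Phi(u)=g(u,y)\ell_w(u)$, so that $\widehat u$ minimizes $\Phi+\Gamma$. By Lemma 3.1(i), all points within $h/2$ of $u^*$ are feasible. Assumption 2.5 gives
$$\|\widehat u-u^*\|^2/M\le\Gamma(u^*)-\Gamma(\widehat u).$$
The right-hand side is $\lesssim h^3$, so $\|\widehat u-u^*\|=o(h)$. Since $\nabla\Gamma=O(h^2)$ on the segment joining the two points, the same inequality then gives $\widehat u-u^*=O(h^2)$.

In particular, $\widehat u$ is an interior minimizer. Thus $\nabla\Phi(\widehat u)=-\Gamma_1$ and $\nabla^2\Phi(\widehat u)=H-\Gamma_2$. The bounds on $\Gamma_k$ follow from Lemma 3.1(ii). The eigenvalues of $\nabla^2\Phi(u^*)$ are at least $2/M$, and $H=\nabla^2\Phi(u^*)+O(h)$, so $H^{-1}=O(1)$.

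Expanding $\nabla\Phi(u^*)=0$ around $\widehat u$ gives $u^*-\widehat u=(H-\Gamma_2)^{-1}\Gamma_1+O(h^4)$. Expanding $\Phi(u^*)$ then gives
$$c=\widetilde c-\Gamma_0-\tfrac12\Gamma_1'(H-\Gamma_2)^{-1}\Gamma_1+O(h^6).$$
Since $(H-\Gamma_2)^{-1}=H^{-1}+H^{-1}\Gamma_2H^{-1}+O(h^2)$, this proves (3.10).

The conditions of Lemma 3.2 hold for $\zeta=z$ because $Z$ has a bounded density. For $\widehat z$, put $\pi=w/\ell_w(u^*)$. The first-order conditions and the normalization read
$$\pi_j-\pi_p=-\partial_{u_j}\log g(z^*)\quad(j<p),\qquad\ell_\pi(u^*)=1.$$
They determine $\pi$ as a function of $z^*$ with bounded derivatives on $\mathcal Z^+$. If $z^*$ lies in a given small ball of radius $s$, then $y$ lies in a ball of radius $s$, and $w$ lies within $O(s)$ of a bounded line segment. By Assumption 2.4, this has probability $O(s^{q+p-1})=O(s^m)$. As $\widehat z-z^*=O(h^2)$, the same bound holds for $\widehat z$ when $s\ge h^2$. ■

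### A.4 Proof of Theorem 3.1

It suffices to treat one of the twelve rotations, conditionally on folds 1 and 2 and on $\Omega_n$. Lemmas 3.2, 3.3 and A.1 give $E\widehat c-c\lesssim b^3$; the scales that occur are listed below and all lie in $[b,h]$. Also,
$$\frac cg-\frac c{\widehat g}-\frac{\widetilde c\,\Delta}{\widehat g^2}\lesssim h^6.$$
Hence $E\widehat{\mathcal E}(o)-\mathcal E(o)\lesssim b^3$ uniformly in $o$.

Expand (3.11) and (3.12) using Lemmas A.1 and 3.2. Then $\widehat{\mathcal E}-E\widehat{\mathcal E}$ is a sum of $\lesssim1$ centered functions $T$. Each is a bounded coefficient times a product of means and of independent centered functions satisfying (3.9). The average of $T$ over the evaluation fold has mean square at most $O(V(T)/n)+I(T)$. By the inequalities of Minkowski and Chebyshev, it is enough to prove that
$$V(T)/n+I(T)\lesssim b^6=h^{6+6\lambda_0}. \tag{A.3}$$

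For independent centered functions, $V(T_1T_2)\le V(T_1)V(T_2)$ and $I(T_1T_2)\le I(T_1)V(T_2)$. We always apply the bound for $I$ to the centered factor with the smallest scale. The squared mean of $\widehat\Gamma_{k,t}$ is $\lesssim h^{6-2k}$, which is the bound for $V$ in (3.9) at $\lambda=0$. A factor replaced by its mean can therefore be assigned $\lambda=0$.

We use three properties of $\lambda_0$:
$$\kappa_1(\lambda_0)\le m+3-6\lambda_0,\qquad\kappa_2(\lambda_0)\le m-6\lambda_0,\qquad9\lambda_0\le0.6m+3. \tag{A.4}$$
The first is equivalent to
$$\lambda_0\le\min\Big\{\frac{m+3}{m+6},\ \frac{4m+15}{5m+21}\Big\}.$$
For $2\le m\le6$, both fractions exceed $0.6$. For $m\ge7$, the second fraction is the smaller, because $m^2-3m-27>0$. The second property follows from $\kappa_2(\lambda_0)\le0.2m$ when $m\le6$, and from $\kappa_2(\lambda_0)\le0.35m-1\le m-4.8$ when $m\ge7$. The third follows from $\lambda_0=m/10$ when $m\le6$, and from $\lambda_0<0.8$ when $m\ge7$.

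*Linear terms.* The left-hand side of (A.3) is $\lesssim h^{m+9-\kappa_1(\lambda_0)}+h^{m+6-\kappa_2(\lambda_0)}$. This suffices by (A.4).

*Quadratic terms.* Write the two scales as $h^{1+\lambda_1}$ and $h^{1+\lambda_2}$, with $\lambda_1\ge\lambda_2\ge0$. The truncation gives
$$\Lambda:=\lambda_1+\lambda_2\le(3\lambda_0-1)/2\le\min(\lambda_0,0.7).$$
The left-hand side of (A.3) is
$$\lesssim h^{m+11-2\Lambda-\kappa_1(\lambda_1)-\kappa_1(\lambda_2)}+h^{m+8-2\Lambda-\kappa_2(\lambda_1)-\kappa_1(\lambda_2)}.$$
The function $\kappa_1$ is convex and increasing, with $\kappa_1(0)=0$. Hence $\kappa_1(\lambda_1)+\kappa_1(\lambda_2)\le\kappa_1(\lambda_0)$, and the first exponent is at least $6+6\lambda_0$. Next, $\lambda_2\le0.35$, and $\kappa_1(\lambda)=m\lambda$ for $\lambda\le1/2$. Therefore
$$\kappa_2(\lambda_1)+\kappa_1(\lambda_2)\le m\max\{\lambda_2,\ (3\Lambda+\lambda_2-1)/4\}\le0.4m.$$
The second exponent is thus at least $0.6m+9-3\lambda_0$, which is at least $6+6\lambda_0$ by (A.4).

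*Cubic terms.* The truncation gives $2\lambda_1+2\lambda_2+\lambda_3\le3\lambda_0-2<0.4$, where $\lambda_3$ belongs to $\Gamma_2$. These terms occur only if $m\ge7$. The product of the three bounds for $V$ is at most $h^{10-0.4(m+4)}$. Since $\kappa_2\le\kappa_1$ and $1/n\le h^m$, the left-hand side of (A.3) is $\lesssim h^{0.6m+8.4}\le h^{12}\le b^6$. ■

### A.5 Proof of Theorem 3.2

By Lemmas 3.1 and 3.3, $\max_i|\widetilde{\mathcal E}_i-\mathcal E_i|\lesssim h^3$ with probability $1-O(1/n)$. Since $0<\mathcal E_i\le1$, the estimator $\widehat\sigma$ is uniformly consistent. For $d\le8$ we have $\gamma_d>1/2$, so (3.14) follows from Theorem 3.1 and the Berry–Esseen theorem.

For (3.15), write
$$\widehat\mu_k-\frac1k\sum_{i\le k}\mathcal E_i=\Big(\widehat\mu-\frac1n\sum_{i\le n}\mathcal E_i\Big)+\sum_{i\le n}\Big(\frac{1\{i\le k\}}k-\frac1n\Big)(\widetilde{\mathcal E}_i-\mathcal E_i).$$
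The first term is $o_p(k^{-1/2})$ by Theorem 3.1. Within each fold, the weights in the second term have sum $O(1/k)$ and sum of squares $O(1/k)$. Given that fold's preliminary estimates, and on the corresponding event $\Omega_n$, its errors are independent, identically distributed and $\lesssim h^3$. The second term is therefore also $o_p(k^{-1/2})$. Apply the Berry–Esseen theorem to $\mathcal E_1,\dots,\mathcal E_k$. ■

### A.6 Proof of Theorem 3.3

In this proof, constants depend only on $(p,q)$.

**Step 1: a base model.** Let $\Psi_0$ be the free disposal hull in $\mathbb R^d_+$ of the unit ball centered at $(2,\dots,2)$, and let $g_0$ be its frontier function. Let $z_0$ correspond to the point of the sphere with outward normal $(-\mathbf 1_p,\mathbf 1_q)/\sqrt d$. Take $\mathcal Z$ to be a small closed ball centered at $z_0$, with sections $\mathcal Z_y=\{u\mid(u,y)\in\mathcal Z\}$.

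For $\tilde z=(\tilde u,y)\in\mathcal Z$, let $\pi(\tilde z)$ be the positive price vector at which $\tilde u$ minimizes cost, normalized so that $\ell_{\pi(\tilde z)}(\tilde u)=1$. The isoquants are locally spheres. Hence, if $\mathcal Z$ is small enough, two things hold. First, the Hessian of $u\mapsto g_0(u,y)\ell_{\pi(\tilde z)}(u)$ is uniformly positive definite on a neighborhood of $\mathcal Z$. Second, $(\tilde u,y,\upsilon)\mapsto(y,\upsilon\pi(\tilde z))$ is a diffeomorphism of $\mathcal Z\times[1,2]$ onto its image.

Use the coordinate $t=r-g_0(z)$. In the base model, $(Z,R-g_0(Z))$ is uniform on $\mathcal Z\times[0,1]$. Prices are $W=\Upsilon\pi(\widetilde U,Y)$, where, given $(Z,R)$, the variables $\Upsilon$ and $\widetilde U$ are independent and uniform on $[1,2]$ and $\mathcal Z_Y$. The pair $(\widetilde U,Y)$ has a bounded density, and hence so does $(Y,W)$. This model is in $\mathcal M$ for large $M$.

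Multiply the conditional density of $\widetilde U$ by $1+n^{-1/2}(\mathcal E-E[\mathcal E\mid X,Y])$. This changes $\mu$ by $n^{-1/2}E\operatorname{VAR}(\mathcal E\mid X,Y)$. The expectation is positive, since $\mathcal A$ is continuous in $\widetilde U$ and equals one only at $\widetilde U=U$, and $\mathcal C/\mathcal A$ is a function of $(X,Y)$. The $\chi^2$ divergence between the laws of the two samples is at most $(1+1/n)^n-1$. Le Cam's two-point argument gives the claim with threshold $c_0n^{-1/2}$.

**Step 2: perturbations at three scales.** From now on, $m\ge8$. We drop the logarithms from $h$ and $b$, and take
$$h\asymp n^{-1/(m+3)},\qquad b\asymp h^{9(m+4)/(5m+21)},\qquad s\asymp b^{2/3}.$$
The exponent of $h$ in $b$ lies between $7/4$ and $9/5$. Direct substitution gives $h^2\ll b\ll s\ll h$ and
$$ns^mb\asymp h^{\frac{m^2-3m-27}{5m+21}}=O(1),\qquad n^2h^mb^{m+1}=O(1),\qquad n^2b^{m+3}(s/h)^{m+6}\asymp1. \tag{A.5}$$

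Fix a closed cube $Q$ in the interior of $\mathcal Z$, with sides parallel to the axes. Partition $Q$ into *large* cubes $B$ of side $h$. Partition the middle third of each large cube (the concentric cube with one third of its side) into *medium* cubes $k$ of side $s$. Partition the middle third of each medium cube into *small* cubes $j$ of side $b$.

Let $\phi_B$ and $\phi_k$ be rescaled copies of a fixed smooth function with values in $[0,1]$ that is supported inside the cube and equals one on its middle third. Let $\psi_j$ be rescaled copies of a fixed smooth, nonzero function with values in $[-1,1]$ that is supported inside the cube and is odd in $u_1$ about its center.

Take independent standard exponential variables $\xi_B$, standard normal variables $\tau_k$ and uniform signs $\varepsilon_j$. We call these the latent variables. Put
$$L=\log^2n,\qquad\eta=b/L^2,\qquad\psi_\varepsilon=\sum_j\varepsilon_j\psi_j.$$
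Define
$$G=-\frac{h^3}L\sum_B\xi_B\phi_B+\frac{s^3}L\sum_k\phi_k\,(\tau_k+\eta\psi_\varepsilon). \tag{A.6}$$
Let $F=\exp(-\tau_k\eta\psi_\varepsilon-\eta^2\psi_\varepsilon^2/2)$ on medium cube $k$, and let $F=1$ elsewhere. Fix a smooth $\chi$ with values in $[0,1]$ that equals one on $(-\infty,1/2]$ and zero on $[1,\infty)$.

For $\omega\in\{+1,-1\}$, consider the following model. The frontier is $g_0+G$. The density in the coordinates $(z,t)$ is proportional to
$$f^\circ(z,t)=1\{z\in\mathcal Z,\ G(z)\le t\le1\}\,\big[1+\chi(t/b)(F(z)-1)\big]. \tag{A.7}$$
Prices are generated as in Step 1, with the same function $\pi$, except that the conditional density of $\widetilde U$ on $\mathcal Z_Y$ is
$$|\mathcal Z_Y|^{-1}\Big(1+\frac\omega2\,\psi_\varepsilon(\tilde u,Y)\,1\{Z\notin Q\}\Big). \tag{A.8}$$
This integrates to one because the $\psi_j$ are odd.

Let $\mathcal G$ be the event that all $\xi_B$ and $|\tau_k|$ are at most $L$. Its probability tends to one. On $\mathcal G$,
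$$\partial^\alpha G=O(h^{3-|\alpha|})\ \ (|\alpha|\le3),\qquad F-1=O(b),\qquad\nabla F=O(1).$$
The density is therefore uniformly Lipschitz on its support, and is bounded above and away from zero there. The production set is the free disposal hull of a $C^2$-small perturbation of the ball, so it is convex and strongly disposable for large $n$.

At prices $\pi(\tilde z)$, the Hessian of cost remains uniformly positive definite. The minimizer is $\tilde u$ if $\tilde z\notin Q$, and is $\tilde u+O(h^2)$ if $\tilde z\in Q$. It is a global minimizer by convexity, and $z^*\in\mathcal Z$ in both cases. Thus, on $\mathcal G$, all these models belong to $\mathcal M$ for a fixed large $M$. For each $\omega$, our prior is the law of the latent variables given $\mathcal G$. It is a product over the large cubes.

**Step 3: the means are separated.** Put $\delta=s^3\eta/L\asymp n^{-\gamma_d}(\log n)^{-6}$. The part of $G$ that depends on $\varepsilon$ is $\delta\psi_\varepsilon$. Let $c_\varepsilon(\tilde z)$ be the minimum cost of producing $y$ at prices $\pi(\tilde z)$, and let $c_*(\tilde z)$ be the same quantity with $\delta\psi_\varepsilon$ removed from the frontier. Their difference lies between the values of $\delta\psi_\varepsilon\,\ell_{\pi(\tilde z)}$ at the two minimizers. Both minimizers are within $O(h^2)$ of $\tilde u$, so
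$$c_\varepsilon-c_*=\delta\big(\psi_\varepsilon+O(h^2/b)\big). \tag{A.9}$$

Let $\mu_+$ and $\mu_-$ be the values of $\mu$ for $\omega=\pm1$, with the same latent variables. Let $T=\int f^\circ$. Changing a sign $\varepsilon_j$ only reflects $f^\circ$ over cube $j$, so $T$ does not depend on $\varepsilon$. By (A.8),
$$\mu_+-\mu_-=T^{-1}\int_Q\psi_\varepsilon(\tilde z)\,c_\varepsilon(\tilde z)\,a(\tilde z)\,d\tilde z. \tag{A.10}$$
For $\mathcal E=\mathcal C$, the weight is
$$a(\tilde z)=\frac1{|\mathcal Z_y|}\int_{\{u\in\mathcal Z_y:\,(u,y)\notin Q\}}\int_{g_0(u,y)}^{g_0(u,y)+1}\frac{dr\,du}{r\,\ell_{\pi(\tilde z)}(u)}.$$
For $\mathcal E=\mathcal A$, replace $r$ in the denominator by $g_0(u,y)$. In both cases $a$ is non-random, bounded above and away from zero on $Q$, and Lipschitz in $\tilde u$.

Substitute (A.9) into (A.10). The term containing $c_*$ has prior mean zero, and $\int\psi_\varepsilon^2$ is a positive constant. Hence $E\mu_+-E\mu_-\ge c_1\delta$ for some $c_1>0$ and all large $n$.

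Now change the latent variables of one large cube. This changes $f^\circ$ by $O(h^{m+3})$ in $L^1$. It changes the frontier and $c_\varepsilon$ by $O(h^3)$, and only within $O(h)$ of that cube. Since $Z$ and $(\widetilde U,Y)$ have bounded densities, $\mu_++\mu_-$ changes by $O(h^{m+3})$.

Each small cube contributes $O(b^{m+1})$ to the integral in (A.10), because $\psi_j$ is odd and $c_\varepsilon a$ is Lipschitz in $\tilde u$. So $\mu_+-\mu_-$ changes by $O(h^mb)$. There are $O(h^{-m})$ large cubes, and the Efron–Stein inequality gives
$$\operatorname{VAR}(\mu_\pm)=O(h^mb^2)=o(\delta^2). \tag{A.11}$$
The last step uses $m\ge8$ and $h^{7.2}=O(b^4)$.

**Step 4: reduction to points near the frontier.** Give the statistician a Poisson process with intensity $\bar nf^\circ$, where $\bar n=4n/|\mathcal Z|$, with a price attached to each point. With probability tending to one it has at least $n$ points, and $n$ of them chosen at random form a sample from the model. We shall show that the total variation distance between the two mixture laws of this process tends to zero.

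On $\mathcal G$, the process without prices is the union of two independent parts. The law of one part is free of $\omega$ and the latent variables. The other part, $\Pi$, has intensity
$$\bar n\,\chi(t/b)\,F(z)\,1\{z\in Q,\ t\ge G(z)\}. \tag{A.12}$$
This description makes sense for all values of the latent variables. We may therefore remove the conditioning on $\mathcal G$, at a cost of $o(1)$ in total variation.

Let $J$ be the set of small cubes that contain $(\widetilde U_i,Y_i)$ for some point with $Z_i\notin Q$. Because the $\psi_j$ are odd, the conditional probability of falling in a given small cube is free of $\omega$ and the latent variables. Hence $J$ has the same law for both values of $\omega$, and it is independent of the latent variables and $\Pi$. Given the cubes into which these pairs fall, their exact positions have a law that depends only on $(\omega\varepsilon_j)_{j\in J}$.

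Put $\bar\varepsilon_j=\omega\varepsilon_j$ for $j\in J$, and $\bar\varepsilon_j=\varepsilon_j$ otherwise. The data can be generated from $(J,\bar\varepsilon,\Pi)$ without knowledge of $\omega$, and the law of $(J,\bar\varepsilon)$ does not depend on $\omega$.

Let $J_B$ be the part of $J$ in the large cube $B$. A Poisson tail bound shows that, with probability tending to one,
$$|J_B|\le Cnh^m\quad\text{for all }B. \tag{A.13}$$
It is therefore enough to fix $J$ satisfying (A.13) and two sign vectors $\varepsilon,\varepsilon'$ that differ exactly on $J$. We must show that the corresponding laws of $\Pi$, with $\xi$ and $\tau$ integrated out, have Hellinger distance tending to zero, uniformly in these choices.

**Step 5: the Hellinger distance.** Both laws are products over the large cubes. Fix $B$, write $\xi=\xi_B$, and let $(z_i,t_i)$ be the points of $\Pi$ over $B$. Put
$$\vartheta_i=\eta\psi_\varepsilon(z_i),\qquad S_{\varepsilon,k}=\sum_{z_i\in k}\vartheta_i,\qquad\tau_k^*=\tau_k+S_{\varepsilon,k}.$$
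Let $p_\varepsilon$ be the joint density of the points and $\tau^*$, and define $p_{\varepsilon'}$ in the same way. Since marginalizing cannot increase the Hellinger distance, it suffices to compare these two densities.

Let $T_B(\xi,\tau)$ be the total mass of (A.12) over $B$. By reflection, it does not depend on $\varepsilon$. Given the latent variables, the density of the points is $e^{-T_B}$ times the product of the intensities at the points. Completing the square gives
$$\prod_ke^{-\tau_k^2/2}\prod_iF(z_i)=e^{\Theta_\varepsilon}\prod_ke^{-(\tau_k^*)^2/2},$$
where $\Theta_\varepsilon$ is the sum of $\vartheta_i\vartheta_{i'}$ over the pairs $i<i'$ that share a medium cube. Consequently,
$$p_\varepsilon=p_0\,e^{\Theta_\varepsilon}\int_{\xi_\varepsilon}^\infty\exp\big(-\xi-T_B(\xi,\tau^*-S_\varepsilon)\big)\,d\xi. \tag{A.14}$$
Here $p_0$ is free of $\varepsilon$, and $\xi_\varepsilon$ is the least $\xi\ge0$ for which $t_i\ge G(z_i)$ for all $i$. For a point outside the medium cubes, this constraint does not involve $\varepsilon$. For a point in medium cube $k$, it reads
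$$t_i\ge-\frac{h^3}L\,\xi+\frac{s^3}L\,\phi_k(z_i)\Big(\tau_k^*-\sum_{i'\ne i,\ z_{i'}\in k}\vartheta_{i'}\Big). \tag{A.15}$$
The point's own term $\vartheta_i$ has canceled, which is the purpose of the factor $F$.

Call a point *marked* if $z_i$ lies in a cube of $J$. Define three counts:

- $N_0$ is the number of marked points;
- $N_1$ is the number of ordered pairs $(i,i')$ of distinct points in a common medium cube with $i'$ marked;
- $N_2$ is the number of those pairs for which $t_i\le2s^3$.

Given values of $\xi$ and the $|\tau_k|$ that are at most $L$, the intensity (A.12) is $O(n)$ and vanishes outside $-2h^3\le t\le b$. With $\nu_B=|J_B|\,nb^{m+1}$, the conditional means are therefore
$$EN_0=O(\nu_B),\qquad EN_1=O(\nu_B\,ns^mb),\qquad EN_2=O\big(\nu_B\,(s/h)^m\big). \tag{A.16}$$

Let $\mathcal G_B$ be the event that $\xi$, all $|\tau_k|$, $N_0$ and the number of points over each medium cube are at most $L$. By (A.5) and (A.13), the Poisson counts involved have bounded conditional means. Hence the complement of $\mathcal G_B$ has probability $O(n^{-2})$.

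Suppose that the points and $\tau^*$ are generated under $\varepsilon$ and that $\mathcal G_B$ holds. Then $\xi_\varepsilon\le L$, and both $\tau^*-S_\varepsilon$ and $\tau^*-S_{\varepsilon'}$ lie in the box $\max_k|\tau_k|\le2L$. On this box, $G\le b/2$ for every $\xi\ge0$, so
$$T_B(\xi,\tau)=\bar n\int_BF\,\Big(b\int_0^\infty\chi-G\Big)\,dz=T_0(\tau)+\xi\,T_1(\tau).$$
Here $0\le T_1=O(1)$. Each partial derivative of $T_0$ and $T_1$ is $O(ns^m(\eta b+s^3))$, which is $O((s/h)^{m+3})$ because $b^2\asymp s^3$. Evaluating the integral in (A.14) gives
$$\log(p_\varepsilon/p_0)=\Theta_\varepsilon-T_0-\xi_\varepsilon(1+T_1)-\log(1+T_1),$$
with $T_0$ and $T_1$ evaluated at $\tau^*-S_\varepsilon$. The same formula holds for $\varepsilon'$. From the definitions,
$$|\Theta_\varepsilon-\Theta_{\varepsilon'}|\le2\eta^2N_1,\qquad\sum_k|S_{\varepsilon,k}-S_{\varepsilon',k}|\le2\eta N_0,\qquad|\xi_\varepsilon-\xi_{\varepsilon'}|\le2\eta(s/h)^3N_2.$$
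For the last bound, note that if $t_i>2s^3$, then (A.15) holds for all $\xi\ge0$ under both sign vectors. It follows that
$$\big|\log(p_\varepsilon/p_{\varepsilon'})\big|\le C\eta\Big[bN_1+(s/h)^3N_2+L(s/h)^{m+3}N_0\Big].$$

On $\mathcal G_B$ we have $N_0\le L$ and $N_2\le N_1\le L^2$. Squaring and using (A.16), we obtain
$$E\Big[1_{\mathcal G_B}\log^2\frac{p_\varepsilon}{p_{\varepsilon'}}\Big]\le CL^3\eta^2\nu_B\Big[ns^mb^3+(s/h)^{m+6}\Big]\le C'L^3\eta^2\nu_B\,(s/h)^{m+6}.$$
The second inequality holds because the ratio of the two terms in brackets is of order $h^3/b$. The same bound holds with $\varepsilon$ and $\varepsilon'$ exchanged.

For any two densities, $(\sqrt p-\sqrt{p'})^2\le(p+p')\min\{1,\log^2(p/p')\}$. Squared Hellinger distance is subadditive over products. Summing over the $O(h^{-m})$ large cubes, and using (A.13) and the last relation in (A.5), we bound it by
$$CL^3\eta^2n^2b^{m+1}(s/h)^{m+6}+O(h^{-m}n^{-2})=O(1/L)\longrightarrow0.$$

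**Step 6: conclusion.** By Steps 4 and 5, the two error probabilities of any test for $\omega$ sum to at least $1-o(1)$. Given an estimator $\check\mu$, test by comparing it with $(E\mu_++E\mu_-)/2$. By Step 3 and (A.11), outside an event of probability $o(1)$, this test errs only if $|\check\mu-\mu|\ge c_1\delta/4$. That event therefore has probability at least $1/2-o(1)$ under one of the two mixtures, and hence under some model in $\mathcal M$. This proves (3.16). ■
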